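# A short solution of the drifting game on a simplex

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Freund and Opper that solves the potential recursion of a drifting game with $d+1$ steps in $R^d$. The proof consists of checking that their formula is a monotone function of the potential. The same check gives the exact range of drifts for which the formula holds, for every norm.

## 1 Introduction

In [10], Schapire introduces drifting games, which generalize the game behind Freund's boost-by-majority algorithm [4]. He solves them with a potential function, each value of which is defined by a min-max problem.

In [5, Theorem 1], Freund and Opper solve this min-max problem in closed form when the steps are the vertices of a simplex centered at the origin and the drift $\delta$ is small. The new potential is the local average of the old one, minus $\delta$ times the norm of its local slope. From this formula they derive a differential equation that links boosting to Brownian motion.

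Their proof has three stages. First, for $\delta=0$, they study the objective along rays to show that its minimizer is unique, and then identify the minimizer. Second, they compare directional derivatives, at this point and at all other points, to show that a small positive $\delta$ does not move it. Third, they obtain an explicit range of $\delta$ for a regular simplex from an extremal problem on the unit sphere, whose solution they outline.

In this paper we replace all three stages by one observation: *raising one value of the potential adds at least as much to the average as it adds to $\delta$ times the norm of the slope.* The proof needs only linear interpolation and the triangle inequality. It uses no derivatives, compactness or duality, and it does not treat $\delta=0$ separately. The constant for a regular simplex is read off from the definition of regularity.

Section 2 recalls the recursion and discusses related work. Section 3 defines the slope, and Section 4 states and proves the theorem. In Section 5 we show that our range of $\delta$ cannot be enlarged, and in Section 6 we give two examples.

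## 2 Background

### 2.1 The game and its potential function

A drifting game is specified by a step set $B\subset R^d$, a loss $L:R^d\to R$, a drift $\delta\ge0$ and a norm $\|\cdot\|_p$. We keep the notation of [5], but any norm will do. Throughout, $d\ge1$ and $B$ is finite.

A flock of $m$ sheep starts at the origin. In each of $T$ rounds a shepherd assigns a vector $\mathbf w_k$ to each sheep $k$. An adversary then moves each sheep by a step $\zeta_k\in B$, subject to $\sum_k\mathbf w_k\cdot\zeta_k\ge\delta\sum_k\|\mathbf w_k\|_p$. The shepherd pays the average of $L$ over the final positions.

Schapire's potential is given by $\phi_T=L$ and

$$
\phi_{t-1}(\mathbf s)=\min_{\mathbf w\in R^d}F(\mathbf w),\qquad
F(\mathbf w)\doteq\max_{\mathbf z\in B}\{\phi_t(\mathbf s+\mathbf z)+\mathbf w\cdot\mathbf z\}-\delta\|\mathbf w\|_p. \tag{1}
$$

A shepherd who plays the minimizing vectors pays at most $\phi_0(\mathbf 0)$ [10]. This fact is only motivation here, since the theorem is a statement about Equation (1) alone.

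### 2.2 Why should monotonicity help?

For a given $\mathbf w$, the maximum in (1) is the least $M$ for which the affine function $M-\mathbf w\cdot\mathbf z$ lies above $\phi_t(\mathbf s+\mathbf z)$ on $B$. So the recursion asks for the cheapest affine upper bound on the potential, at the price $M-\delta\|\mathbf w\|_p$. On a simplex, one affine function fits the potential exactly. If larger functions never cost less, the exact fit is the cheapest.

This reasoning is familiar in other fields. In mathematical finance, comparison theorems show that replicating a claim is the cheapest way to cover it. See El Karoui, Peng and Quenez [3], and Fukasawa, Sato and Sekine [6] for backward equations on lattices with $d+1$ steps. In numerical analysis, the Lax–Friedrichs scheme is monotone because its averaging term outweighs its gradient term; see Crandall and Lions [2]. Our monotonicity check is that argument on a simplex. The slope is known in optimization as the simplex gradient, and Coope and Tappenden [1] give explicit formulas for it in the regular case. Our contribution is to apply these ideas to Equation (1). We do not rely on any result of these papers.

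Later work on drifting games includes that of Mukherjee and Schapire [9] on multiclass boosting, and of Luo and Schapire [8] on online learning. Wang and Kohn [11] give an elementary analysis of several one-dimensional games, in which they bound the value asymptotically instead of solving the recursion. We know of no earlier proof of the general theorem other than that of Freund and Opper.

## 3 Normal and regular step sets

Following [5], we call $B=\{\mathbf z_0,\dots,\mathbf z_d\}$ *normal* if it spans $R^d$ and $\sum_j\mathbf z_j=\mathbf 0$. A normal set is *regular* if there are $a,b>0$ with $\mathbf z_i\cdot\mathbf z_i=a$ for all $i$ and $\mathbf z_i\cdot\mathbf z_j=-b$ for all $i\ne j$.

If $B$ is normal, every list of reals $y=(y_0,\dots,y_d)$ has a unique representation

$$
y_j=C+\mathbf g\cdot\mathbf z_j,\qquad j=0,\dots,d. \tag{2}
$$

Indeed, averaging (2) over $j$ shows that $C$ must be the mean of $y$. Thus $y=0$ forces $C=0$, and then $\mathbf g=\mathbf 0$ because $B$ spans. The square linear system (2) is therefore invertible. We call $\mathbf g$ the *slope* of $y$. It depends linearly on $y$.

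Let $e_i$ be the list with $1$ in position $i$ and $0$ elsewhere, and let $\mathbf u_i$ be its slope. Since $e_i$ is not constant, $\mathbf u_i\ne\mathbf 0$. We set

$$
\delta_0\doteq\frac{1}{(d+1)\max_i\|\mathbf u_i\|_p}. \tag{3}
$$

This positive number depends only on $B$ and the norm.

## 4 The recursion for small values of $\delta$

**Theorem 1** *Suppose that $B$ is normal and $0\le\delta\le\delta_0$. Given any real-valued $\phi_t$ and any location $\mathbf s$, let $\mathbf g$ be the slope of the list $y_j=\phi_t(\mathbf s+\mathbf z_j)$. Then*

$$
\phi_{t-1}(\mathbf s)=\frac1{d+1}\sum_{j=0}^d\phi_t(\mathbf s+\mathbf z_j)-\delta\|\mathbf g\|_p. \tag{4}
$$

*The minimum in (1) is attained at $\mathbf w=-\mathbf g$, and nowhere else if $\delta<\delta_0$. When $B$ is regular,*

$$
\delta_0=\frac{\sqrt a}{d}\,\min_i\frac{\|\mathbf z_i\|_2}{\|\mathbf z_i\|_p}\ \ge\ \frac{\sqrt a}{d}\,\min_{\mathbf w\ne\mathbf 0}\frac{\|\mathbf w\|_2}{\|\mathbf w\|_p}. \tag{5}
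$$

Two points should be noted when comparing this statement with the one in [5].

The first is a sign. Our $\mathbf g$ is the vector $\mathbf w^*$ of Equation (6) in [5]. The shepherd's weight is its negative, in agreement with Equation (11) there. Formula (4) is the same for either sign.

The second is the scale. The constant printed in [5] is the right side of (5) without the factor $\sqrt a$. Our theorem gives that constant whenever $a\ge1$, and the regular sets constructed in [5, Section 3] have $a=1$. For shorter steps the factor cannot in general be dropped. For example, with $B=\{-\frac12,\frac12\}$ the printed constant allows $\delta=1$, but then $\phi_t=0$ gives $F(w)=-|w|/2$, which has no minimum. Section 5 shows that Theorem 1 covers every case in which (4) is true.

**Proof:** For a list $x$ with mean $c$ and slope $\mathbf v$, define $\Phi(x)=c-\delta\|\mathbf v\|_p$. The right side of (4) is $\Phi(y)$.

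Raising the entry $x_i$ by $h>0$ adds $h/(d+1)$ to the mean and $h\mathbf u_i$ to the slope. By the triangle inequality and (3),

$$
\Phi(x+he_i)-\Phi(x)\ \ge\ h\left(\frac1{d+1}-\delta\|\mathbf u_i\|_p\right)\ \ge\ 0. \tag{6}
$$

So $\Phi$ is nondecreasing in each entry, and strictly increasing if $\delta<\delta_0$.

Given $\mathbf w$, let $M=\max_j(y_j+\mathbf w\cdot\mathbf z_j)$ and $x_j=M-\mathbf w\cdot\mathbf z_j$. The list $x$ has mean $M$ and slope $-\mathbf w$, and $x_j\ge y_j$ for all $j$. Hence

$$
F(\mathbf w)=M-\delta\|\mathbf w\|_p=\Phi(x)\ \ge\ \Phi(y).
$$

If $\mathbf w=-\mathbf g$, then $x=y$ by (2), and equality holds. This proves (4). For any other $\mathbf w$ we have $x\ne y$, so the inequality is strict when $\delta<\delta_0$.

If $B$ is regular, then $0=\mathbf z_i\cdot\sum_j\mathbf z_j=a-db$. Thus $b+\mathbf z_i\cdot\mathbf z_j$ equals $(d+1)b$ for $j=i$ and $0$ otherwise, which says that $\mathbf u_i=\mathbf z_i/((d+1)b)$. By (3), $\delta_0=\min_i b/\|\mathbf z_i\|_p$. Substituting $b=a/d=\sqrt a\,\|\mathbf z_i\|_2/d$ gives (5). ■

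## 5 The recursion for large values of $\delta$

The proof of Theorem 1 is complete, and this section is a supplement to it. We show that beyond $\delta_0$ the recursion has no finite value.

**Proposition 2** *If $B$ is normal and $\delta>\delta_0$, then $F$ is unbounded below for every real-valued $\phi_t$ and every $\mathbf s$.*

**Proof:** Let $C$ and $\mathbf g$ be the mean and slope of the list $y_j=\phi_t(\mathbf s+\mathbf z_j)$. By (3) there is an $i$ with $\delta\|\mathbf u_i\|_p>1/(d+1)$. For $h>0$ take $\mathbf w=-(\mathbf g+h\mathbf u_i)$. Applying (2) to $y+he_i$ gives $y_j+\mathbf w\cdot\mathbf z_j\le C+h/(d+1)$ for all $j$. Therefore

$$
F(\mathbf w)\ \le\ C+\delta\|\mathbf g\|_p-h\left(\delta\|\mathbf u_i\|_p-\frac1{d+1}\right),
$$

which tends to $-\infty$ as $h\to\infty$. ■

Taking $\phi_t=0$ in the two results, we see that $\max_j\mathbf w\cdot\mathbf z_j\ge\delta\|\mathbf w\|_p$ holds for all $\mathbf w$ exactly when $\delta\le\delta_0$. In other words,

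$$
\delta_0=\min_{\|\mathbf v\|_p=1}\ \max_j\ \mathbf v\cdot\mathbf z_j.
$$

This is the extremal problem that appears in the proof in [5]. Here its value comes out as a consequence of the argument. For unit steps and the Euclidean norm, the right side is called the cosine measure of $B$ [7]. Its value $1/d$ in the regular case is the classical inradius of a regular simplex inscribed in the unit sphere.

## 6 Explicit thresholds for $d=1$ and $d=2$

**Two steps:** For $B=\{-1,+1\}$ and the absolute value, (5) gives $\delta_0=1$. Writing $y_\pm=\phi_t(s\pm1)$, formula (4) becomes

$$
\phi_{t-1}(s)=\frac{1+\delta}2\min(y_-,y_+)+\frac{1-\delta}2\max(y_-,y_+).
$$

For a monotone loss this is the boost-by-majority recursion. Property (6) says that both coefficients are nonnegative.

**Three steps:** The steps $(0,1)$ and $\frac12(\pm\sqrt3,-1)$ are used in [5] for boosting with three labels. They form a regular set with $a=1$. For $p=2$ we get $\delta_0=1/2$, so the constant in [5] is the best possible. For $p=1$ that constant is $1/(2\sqrt2)\approx0.354$, while the exact threshold is $\delta_0=1/(1+\sqrt3)\approx0.366$.
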